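# Convex Geometry of Group Actions: Log-Concavity, Transport, Global Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when variational inference over the orbit of a Lie group finds the parameter of a symmetric target as its global optimum, and not merely as one of its stationary points. For translations, log-concavity is enough. We construct the corresponding notion for every Lie group $G$ with finitely many components. It rests on a theorem of Cartan–Hadamard type: the quotient of $G$ by a maximal compact subgroup always has an invariant affine connection with unique geodesics and a coercive strictly convex function. Every proper action therefore admits a base distribution for which the forward Kullback–Leibler (KL) divergence has exactly one stationary point, for all targets with sufficiently light tails. For a symmetric target, this point is the true parameter up to transports that commute with the symmetry. The reverse KL divergence has the same property when base and target exchange roles. Such densities exist if and only if the stabilizer is maximal compact. For algebraic groups we give them explicitly, and finitely many moments suffice. We also show that invariant Riemannian metrics cannot replace affine connections, and that an algebraic group has such a base in every faithful linear action exactly when it is reductive.

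## 1 Introduction

Variational inference (VI) replaces a target distribution $p$ by the nearest member of a tractable family. The family seldom contains $p$, so it matters which features of $p$ survive the approximation. Margossian and Saul (2025) proved that location–scale families recover the mean of an even log-concave target and the correlations of an elliptical one. They conjectured that every symmetry comes with a statistic that VI recovers exactly.

Berthet, Bartlett, Elie and Wu (2026) placed this conjecture in the setting of Lie groups. A transport group $G$ moves a base distribution $q_0$. A compact group $H$ preserves both $q_0$ and the target, once the target is standardized by an unknown $g^*\in G$. They showed that the gradient of the objective at $g^*$ vanishes in every symmetry-breaking direction. As they point out, $g^*$ can still be a saddle or a local maximum. Log-concavity excludes this for translations. They ask for a global guarantee on non-abelian groups, and suggest Riemannian geodesic convexity on $G/N$, where $N=G\cap H$.

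Each of the familiar forms of convexity fails for some group.

- On the Heisenberg group, no coercive function is geodesically convex for a left-invariant Riemannian metric (Proposition 4.2).
- Some nilpotent groups have no left-invariant flat affine structure (Benoist, 1995).
- Ordinary log-concavity of the target is insufficient. There is a linear action of $\mathbb R$ in which every symmetric base breaks the symmetry of some Gaussian target (Section 6.4).

We show that the global guarantee holds nevertheless, once convexity is measured by a suitable affine connection. For proper actions, which include the actions of all closed groups of Riemannian isometries, the only obstruction is topological.

**Main contributions.**

1. **A Cartan–Hadamard theorem for all Lie groups** (Theorem 5.2). Let $G$ have finitely many components and let $K$ be maximal compact. Then $G/K$ has an invariant connection with unique geodesics and a coercive strictly convex function. No curvature, linearity or unimodularity assumption is made.

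2. **Global recovery, with a necessary and sufficient condition** (Theorem 6.2). A proper action admits a *$G$-log-concave* density if and only if $N$ is maximal compact. With this density as base, the forward KL divergence has a single stationary point for every target that meets an integrability condition, however many modes it has. For symmetric targets, that point is $g^*$ up to the bias directions of Berthet et al. For the reverse KL divergence, the same holds for $G$-log-concave targets, and for a large class of multimodal targets when the base is diffuse.

3. **Explicit bases, and limits beyond proper actions** (Theorems 6.4 and 6.7). A nested formula gives $G$-log-concave densities for location–scale models with a non-commutative location group. In the other direction, every non-reductive algebraic group has a linear action in which no base works.

**Organization.** Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives two obstructions. Section 5 constructs the geometry. Section 6 contains the statistical results, and Section 7 discusses what remains open. The longer calculations are in the appendices.

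## 2 Related work

**Symmetry in variational inference.** Margossian, Rankin and Saul (2025) obtain global guarantees for $f$-divergences when base and target are unimodal and elliptical. Zellinger and Vergari (2026) show that the forward KL divergence recovers the mean of a multimodal even target if the base is strictly log-concave. Their argument and that of Margossian and Saul are the models for Proposition 6.1. These results concern location–scale families. For general groups, Marks, Paccagnan and van der Wilk (2026) prove recovery under the assumption of a unique minimizer, and Berthet et al. prove stationarity. We supply the uniqueness. Algorithms for Lie group families are developed by Kıral et al. (2026).

**Geodesic convexity in estimation.** For reductive matrix groups, convexity of Gaussian likelihoods goes back to Kempf and Ness (1979); see Wiesel (2012) and Améndola et al. (2021). That case of Theorem 6.4 is not new. The difficulty addressed here comes from the non-reductive part of the group.

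**Centers of mass.** Minimizing averaged convex functions is the classical route to barycenters in nonpositive curvature (Karcher, 1977). Émery and Mokobodzki (1991) study barycenters through the convex functions of a connection. On simply connected nilpotent groups, the equation $\mathbf E\log(m^{-1}X)=0$ has a unique solution (Buser and Karcher, 1981; Clausel et al., 2023). This defines a mean by an estimating equation, whereas VI needs a loss. Proposition 4.2 is a Riemannian counterpart of the sub-Riemannian results of Monti and Rickly (2005). Our induction over abelian normal subgroups follows the classical theory of maximal compact subgroups. Composing an exhaustion with a rapidly growing convex function is a standard device in complex analysis.

## 3 Problem description

### 3.1 Transport variational inference with symmetry

We use the setting of Berthet et al. Let $\mathcal X$ be a smooth manifold. A Lie group $G$ with finitely many components and a compact Lie group $H$ act smoothly and effectively on $\mathcal X$. The group $H$ normalizes $G$ and acts smoothly on it by $\Phi_h(g)=hgh^{-1}$. We assume that $N=G\cap H$ is compact in $G$.

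The action of $G$ is *proper* if $\{g:gE\cap E\ne\emptyset\}$ is compact for every compact $E\subset\mathcal X$. A function is *coercive* if it tends to $+\infty$ outside compact sets.

The parameter space is $\mathcal M=G/N$, with origin $o=eN$. The group $\widehat G=G\rtimes H$ acts on $\mathcal X$, and it acts on $\mathcal M$ by
$$(g,h)\cdot g'N=g\,\Phi_h(g')N .$$
The stabilizer of $o$ is $\widehat N=N\rtimes H$. For an $H$-invariant probability density $\nu$ and $m=gN$, write $\nu_m=\nu_g=g_\sharp\nu$. Then $\nu_{km}=k_\sharp\nu_m$ for all $k\in\widehat G$.

Given an $H$-invariant base $q_0$ and a target $p$, the reverse and forward objectives are
$$\mathcal L(g)=\mathrm{KL}(q_g\,\|\,p),\qquad \mathcal F(g)=\mathrm{KL}(p\,\|\,q_g),\qquad q_g=g_\sharp q_0 .$$
The target has *$H$-conjugate symmetry around $g^*$* if $p=g^*_\sharp\tilde p$ for an $H$-invariant $\tilde p$.

Let $G^H$ be the group of transports that commute with $H$. Write $G^H_0$ for its identity component, and $\mathfrak g^H$, $\mathfrak n$ for the Lie algebras of $G^H$, $N$. Berthet et al. show that the gradient at $g^*$ lies in the bias subspace $\mathfrak g^H_{\rm bias}=\mathfrak g^H\cap\mathfrak n^\perp$, defined with an $H$-invariant inner product. This subspace is zero exactly when $\mathfrak g^H\subset\mathfrak n$.

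**Definition 3.1 (Global recovery).** An objective has *global recovery* if it is coercive and its stationary points form a single coset $g^*bN$, with $b\in G_0^H$.

**Remark (The recovered statistic).** Under global recovery every stationary point $\hat g$ is a global minimizer, and
$$\hat gH\hat g^{-1}=g^*H(g^*)^{-1}.$$
Thus VI finds the hidden symmetry group of the target exactly. If $\mathfrak g^H_{\rm bias}=\{0\}$, then $b\in N$ and $\hat gN=g^*N$.

### 3.2 Log-concavity relative to a group action

**Definition 3.2 (Hadamard connection).** A torsion-free affine connection is *Hadamard* if its geodesics are defined for all time, and any two points are the endpoints of exactly one geodesic parametrized by $[0,1]$. For a smooth function $f$, the Hessian $\operatorname{Hess}f(v,v)$ is the second derivative of $f$ along the geodesic with initial velocity $v$.

**Definition 3.3 ($G$-log-concave density).** A smooth, positive, $H$-invariant probability density $\nu$ is *$G$-log-concave* if $\mathcal M$ has a $\widehat G$-invariant Hadamard connection with the following property. Along every nonconstant geodesic $\gamma$, the function
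$$t\mapsto-\log\nu_{\gamma(t)}(x)$$
is convex for all $x$ and strictly convex for almost all $x$.

A probability density $a$ is *admissible* for $\nu$ if
$$\int a\,\sup_{m\in C}\big|\log(a/\nu_m)\big|<\infty\qquad\text{for every compact }C\subset\mathcal M .$$

Neither notion depends on the choice of smooth reference measure. All bounded densities with compact support are admissible. For translations of $\mathbb R^d$ with the flat connection, Definition 3.3 is strict log-concavity.

**Guiding examples.** Table 1 summarizes the following four.

1. **Location and covariance.** Translations act properly on $\mathbb R^d$. The action of $\mathrm{GL}(d)$ is not proper, and is covered by Section 6.3.

2. **Curved data spaces.** Let $\mathcal X$ be one of Thurston's geometries Nil, Sol or $\widetilde{\mathrm{SL}}_2$. Let $G$ be its isometry group and $H$ a point stabilizer, equal to $\mathrm O(2)$, $D_4$ or $\mathrm O(2)$ respectively. Each space has sectional curvatures of both signs. Since $H$ fixes no nonzero tangent vector, the bias subspace vanishes, and global recovery means finding the center of symmetry exactly.

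3. **Path signatures.** Truncated signatures of paths in $\mathbb R^d$ form a free nilpotent group $U$. Here $G=U\rtimes\mathrm{GL}(d)$ mixes the coordinates of a path and prepends a fixed path, and $H=\mathrm O(d)$.

4. **Orientation.** The sphere and square models of Berthet et al. have compact $G$ and $N\neq G$.

**Table 1.** The guiding examples.

| Example | Proper action | $N$ maximal compact | Result |
|---|---|---|---|
| Location | yes | yes | Theorem 6.2 |
| Covariance | no | yes | Theorem 6.4 |
| Nil, Sol, $\widetilde{\mathrm{SL}}_2$ | yes | yes | Theorem 6.2 |
| Signatures | no | yes | Theorem 6.4 |
| Orientation | yes | no | Proposition 4.1 |

### 3.3 Classical facts

We use three facts about a Lie group $G$ with finitely many components. For the first two, see Hochschild (1965, Chapter XV). The third is due to Abels (1974).

- **(F1)** Every compact subgroup lies in a maximal compact subgroup $K$, and all such $K$ are conjugate. The space $G/K$ is diffeomorphic to a Euclidean space, and $G\cong(G/K)\times K$ as a right $K$-space.
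- **(F2)** If $A$ is a closed connected normal subgroup, then $KA/A$ is maximal compact in $G/A$.
- **(F3)** If $G$ acts smoothly and properly on a manifold $\mathcal X$, there is a smooth equivariant map $\mathcal X\to G/K$.

## 4 Obstructions to convexity on the parameter space

### 4.1 The topological obstruction

The first obstruction does not depend on the choice of base.

**Proposition 4.1 (Non-maximal stabilizers).** *Suppose that $N$ is not maximal compact in $G$.*

1. *Every smooth coercive function on $\mathcal M$ has at least two stationary points.*
2. *There is an $H$-invariant target for which neither $\mathcal L$ nor $\mathcal F$ has a unique minimizer on $\mathcal M$, whatever the base.*

*Proof.* Let $K\supsetneq N$ be maximal compact. By (F1), $\mathcal M$ is homotopy equivalent to the closed manifold $K/N$. This manifold is disconnected or has nonzero mod 2 homology in positive degree. Hence $\mathcal M$ is not contractible.

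Suppose a smooth coercive function had only one stationary point, necessarily its minimum. A low enough sublevel set lies in a coordinate ball, and the negative gradient flow carries every compact set into it in finite time. All homotopy groups of $\mathcal M$ would vanish, and $\mathcal M$ would be contractible. This proves part 1.

Since $\mathcal M=\widehat G/\widehat N$ is not contractible, (F1) gives a compact subgroup strictly containing $\widehat N$. It contains $H$, so it has the form $K'\rtimes H$ with $K'\supsetneq N$. Take a target invariant under this group. A unique minimizer $gN$ would be fixed by $K'$, so that $g^{-1}K'g\subset N$. Comparing dimensions and numbers of components shows that this is impossible. ∎

### 4.2 Riemannian convexity is too restrictive

The next result applies in particular to the Fisher–Rao metric of a transport family, which is invariant.

**Proposition 4.2 (Heisenberg group).** *For every left-invariant Riemannian metric on the three-dimensional Heisenberg group, no coercive function is geodesically convex.*

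*Proof.* After rescaling the metric, there is an orthonormal basis of the Lie algebra with $[e_1,e_2]=e_3$ central. In exponential coordinates the metric is
$$dx^2+dy^2+\big(dz-\tfrac12(x\,dy-y\,dx)\big)^2 .$$
A curve is a geodesic when $c=z'-\frac12(xy'-yx')$ is constant and $(x'',y'')=c\,(-y',x')$. Vertical lines are geodesics, and so is
$$\gamma_r(t)=\Big(r+1-\cos t,\ -\sin t,\ \tfrac32(t-\pi)-\tfrac{r+1}2\sin t\Big),\qquad 0\le t\le2\pi .$$
The endpoints of $\gamma_r$ are $(r,0,\mp\frac{3\pi}2)$.

Suppose $f$ is convex and coercive. By averaging, we may assume that it is invariant under two kinds of isometries: rotations about the $z$-axis, and $(x,y,z)\mapsto(x,-y,-z)$. Let $C$ be a sublevel set containing $(4,0,\frac{3\pi}2)$.

If $C$ contains $(r,0,\frac{3\pi}2)$ for some $r\ge4$, it contains both endpoints of $\gamma_r$, and hence $\gamma_r(\pi/2)$. This point is at Euclidean distance $r'>r+1$ from the axis, and
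$$|z|=\tfrac{3\pi}4+\tfrac{r+1}2>\tfrac{3\pi}2 .$$
The symmetries and convexity along vertical lines now give $(r',0,\frac{3\pi}2)\in C$. Iterating shows that $C$ is unbounded, a contradiction. ∎

## 5 Convex geometry of the transport Lie group

Call a $G$-manifold *convex* if it has an invariant Hadamard connection and a smooth coercive function with positive-definite Hessian. We build such structures one abelian layer at a time. Each new coordinate will accelerate along geodesics, but by an amount that depends only on the earlier layers. A function with bounded slope in the new coordinate then loses an amount of convexity that the earlier layers can supply.

Write $\langle z\rangle=(1+|z|^2)^{1/2}$. Along any smooth curve in a Euclidean space, the Cauchy–Schwarz inequality gives
$$\langle z\rangle''\ \ge\ \frac{|z'|^2}{\langle z\rangle^3}+\frac{z\cdot z''}{\langle z\rangle}.\tag{1}$$

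### 5.1 Extension by a vector group

**Lemma 5.1 (Extension).** *Let $\pi:M\to B$ be a $G$-equivariant principal bundle whose structure group is a vector space $A$, acting by $m\mapsto m+a$. Suppose that*
$$g(m+a)=gm+\rho(g)a$$
*for a representation $\rho$ of $G$ on $A$, and that $M$ has a Riemannian metric invariant under both $G$ and $A$. If $B$ is convex, then so is $M$.*

*Proof.* **Step 1: The connection.** Orthogonal projection onto the fibers defines an $A$-valued one-form $\omega$. It is $A$-invariant and satisfies $g^*\omega=\rho(g)\omega$. The pair $(d\pi,\omega)$ identifies $TM$ with $\pi^*TB\oplus(M\times A)$.

Give the first summand the connection pulled back from $B$, and the second the trivial connection. Their sum is $G$-invariant, because $\rho(g)$ does not depend on the point of $M$. Subtracting half of the torsion preserves invariance and geodesics. A curve $\gamma$ is then a geodesic exactly when $\beta=\pi\circ\gamma$ is a geodesic and $\omega(\gamma')$ is a constant $c$.

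**Step 2: The geodesics.** Since $A$ is contractible, the bundle has a smooth section. So there is a smooth $z:M\to A$ with $z(m+a)=z(m)+a$, and $(\pi,z)$ identifies $M$ with $B\times A$. The form $dz-\omega$ is $A$-invariant and vanishes on the fibers. It therefore equals $\pi^*\theta$ for a one-form $\theta$ on $B$. Along a geodesic,
$$z(t)=z(0)+tc+\int_0^t\theta(\beta').$$
Geodesics thus exist for all time. Two endpoints determine first $\beta$ and then $c$, so the connection is Hadamard. Moreover,
$$z''=(\nabla\theta)(\beta',\beta'),$$
which depends on neither $z$ nor $c$.

**Step 3: The convex function.** Let $f$ be coercive with positive-definite Hessian on $B$, and fix a Euclidean norm on $A$. There is a continuous function $\kappa$ on $B$ with
$$|(\nabla\theta)(v,v)|\le\kappa\operatorname{Hess}f(v,v).$$
It is bounded on each sublevel set of $f$. Hence there is a smooth convex $\chi$ with $\chi'\ge1$ and $\chi'(f)\ge\kappa+1$.

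The function $F=\chi(f\circ\pi)+\langle z\rangle$ is coercive. By (1), along a geodesic,
$$F''\ \ge\ \operatorname{Hess}f(\beta',\beta')+\frac{|z'|^2}{\langle z\rangle^3}.$$
This is positive unless $\gamma'=0$. ∎

### 5.2 A Cartan–Hadamard theorem for all Lie groups

**Theorem 5.2 (Convexity of $G/K$).** *Let $G$ be a Lie group with finitely many components and $K$ a compact subgroup. Then $G/K$ is convex if and only if $K$ is maximal compact.*

*Proof.* On a convex manifold, the coercive function has exactly one stationary point. Necessity therefore follows from Proposition 4.1(1), whose proof applies to any compact subgroup. For sufficiency we use induction on $\dim G$. In dimension zero, $G/K$ is a point.

**Case 1: $\mathfrak g$ is not semisimple.** The last nonzero term of the derived series of the radical is an abelian ideal, preserved by all automorphisms. The closure $A$ of the corresponding subgroup is connected, abelian, normal and of positive dimension.

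If the maximal torus $T$ of $A$ is nontrivial, it is compact and normal in $G$, so it lies in $K$. Then $G/K=(G/T)/(K/T)$ is convex by (F2) and induction.

Otherwise $A$ is a vector group. It is closed and meets every conjugate of $K$ trivially, so it acts freely and properly on $G/K$. The quotient $(G/A)/(KA/A)$ is convex by (F2) and induction. Lemma 5.1 applies, with $\rho$ given by conjugation and any $G$-invariant metric.

**Case 2: $\mathfrak g$ is semisimple.** The center of $G$ may be infinite, so $G/K$ need not be a symmetric space. Let $P\subset G$ be the preimage of a maximal compact subgroup of $\operatorname{Ad}(G)$ that contains $\operatorname{Ad}(K)$. Then $B=G/P$ is a point or a Riemannian symmetric space of noncompact type (Helgason, 1978, Chapter VI). The Levi-Civita connection and the squared distance to a point make $B$ convex. Since $B$ is contractible, $P/P_0\cong G/G_0$, where the subscript denotes the identity component.

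Fix an $\operatorname{Ad}(P)$-invariant inner product on $\mathfrak g$. The group $P_0$ has a bi-invariant metric, so it is the product of a compact group and a vector group. In the center of $\operatorname{Lie}(P)$, let $\mathfrak a$ be the orthogonal complement of the Lie algebra of the maximal central torus of $P_0$. Then $A=\exp\mathfrak a$ is a closed vector group. It is central in $P_0$ and normal in $P$, and $P/A$ is compact. Since $K$ is maximal compact in $P$, (F2) gives $P=AK$. Also $A\cap K=\{e\}$.

The adjoint action of $P$ on $\mathfrak a$ factors through $P/P_0\cong G/G_0$. It thus extends to a locally constant representation $\rho$ of $G$. For $a\in\mathfrak a$, consider the map
$$g\mapsto g\exp\big(\rho(g)^{-1}a\big).$$
It commutes with right multiplication by $K$. On each component of $G$ it is a right translation by an element of $P$, so it preserves the left-invariant metric defined by our inner product.

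These maps descend to a free isometric action $m\mapsto m+a$ on $G/K$. Its orbits are the fibers of $G/K\to B$, and $g(m+a)=gm+\rho(g)a$. Lemma 5.1 completes the proof. ∎

## 6 Main results: log-concave bases, global recovery, and non-proper actions

### 6.1 Warm-up: From log-concavity to recovery

We first check that $G$-log-concavity does the work of ordinary log-concavity. Say that the action *separates densities* if, for any two probability densities $a$ and $b$,
$$\mathrm{KL}(a\,\|\,g_\sharp b)\to\infty\qquad\text{as } g \text{ leaves the compact subsets of } G .$$
Lemma A.1 verifies this for proper actions and for the models of Section 6.3.

**Proposition 6.1 (Recovery from log-concavity).** *Suppose that the action separates densities and that $\nu$ is $G$-log-concave.*

1. *Let $q_0=\nu$. For every admissible target, $\mathcal F$ has exactly one stationary point on $\mathcal M$, its global minimizer. If the target has $H$-conjugate symmetry around $g^*$, then $\mathcal F$ has global recovery.*
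2. *Let $p=g^*_\sharp\nu$. For every admissible $H$-invariant base, $\mathcal L$ has global recovery.*

*Proof.* **Step 1: Uniqueness.** Let $a$ be admissible. Put $\ell_x(m)=\log(a(x)/\nu_m(x))$ and $D(m)=\mathrm{KL}(a\|\nu_m)$. For a geodesic $\gamma$ with initial velocity $v$, convexity gives
$$\ell_x(\gamma(0))-\ell_x(\gamma(-1))\ \le\ d\ell_x(v)\ \le\ \ell_x(\gamma(1))-\ell_x(\gamma(0)).$$
By admissibility, both $\ell_x$ and $d\ell_x$ have integrable bounds, locally uniformly in $m$. So $D$ is $C^1$. It is also coercive, and strictly convex along nonconstant geodesics. It has a minimizer, and it has no other stationary point because any two points lie on a geodesic.

**Step 2: Location.** If $a$ is $H$-invariant, so is $D$. Its stationary point then lies in the fixed set $\mathcal M^H$. We claim that $\mathcal M^H=G^H_0\cdot o$.

The geodesic from $o$ to a fixed point is fixed, by uniqueness. Hence $\mathcal M^H$ is connected. Since $H$ is compact, $\mathcal M^H$ is a submanifold with tangent space $(T_m\mathcal M)^H$ at $m$. The infinitesimal action $\mathfrak g\to T_m\mathcal M$ is surjective and $H$-equivariant. Averaging over $H$ shows that it maps $\mathfrak g^H$ onto $(T_m\mathcal M)^H$. Every orbit of $G_0^H$ in $\mathcal M^H$ is therefore open, which proves the claim.

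**Step 3: The two objectives.** Step 1 with $a=p$ gives the first assertion. For a symmetric target, $\mathcal F(g^*g)=\mathrm{KL}(\tilde p\|\nu_g)$, and Step 2 applies with $a=\tilde p$.

For part 2, write $\mathcal L(g)=\mathrm{KL}(q_0\|\nu_{g^{-1}g^*})$ and take $a=q_0$. There is $b\in G_0^H$ such that $g$ is stationary exactly when $g^{-1}g^*\in bN$. Since $b$ commutes with $N\subset H$, this means $g\in g^*b^{-1}N$. ∎

### 6.2 Global recovery: the general Lie group case

We now show that $G$-log-concave densities exist whenever the topology permits. The density we construct depends only on the two group actions.

**Theorem 6.2 (Global recovery for every Lie group).** *Let $G$ act properly on $\mathcal X$. A $G$-log-concave density exists if and only if $N$ is maximal compact in $G$. In that case there is one, $\nu$, with all of the following properties.*

1. **Forward divergence.** *With base $\nu$, the objective $\mathcal F$ has exactly one stationary point on $\mathcal M$ for every admissible target. It has global recovery for every admissible target with $H$-conjugate symmetry.*
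2. **Reverse divergence.** *With target $g^*_\sharp\nu$, the objective $\mathcal L$ has global recovery for every admissible $H$-invariant base.*
3. **Reverse divergence, multimodal targets.** *Let $\tilde p=e^{-w}\nu$, where $w$ is smooth, $H$-invariant and constant outside a compact set $E$. There is $\delta>0$ such that $\mathcal L$ has global recovery for every admissible $H$-invariant base with $\sup_g q_0(gE)\le\delta$.*
4. **Samples.** *For every nonempty finite sample, the likelihood of the model $\{\nu_m\}$ has exactly one stationary point, its global maximizer.*

*Proof.* Suppose a $G$-log-concave density exists. Proposition 6.1, with a smooth compactly supported target, gives a smooth coercive function on $\mathcal M$ with one stationary point. By Proposition 4.1, $N$ is maximal compact. Assume now that it is.

**Step 1: A convex function.** A compact subgroup of $\widehat G$ containing $\widehat N$ contains $H$ and meets $G$ in $N$. So $\widehat N$ is maximal compact. Theorem 5.2, applied to $\widehat G$, gives an invariant Hadamard connection on $\mathcal M$ and a coercive $f$ with positive-definite Hessian. Averaging makes $f$ invariant under $\widehat N$.

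Fix an invariant Riemannian norm $|\cdot|$ on $\mathcal M$ and a left Haar measure $dk$ on $\widehat G$. The sublevel sets of $f$ are compact. After composing $f$ with a convex function that increases fast enough, we may therefore assume
$$\operatorname{Hess}f(v,v)\ge|v|^2,\qquad Z=\int_{\widehat G}e^{-f(k^{-1}o)}\,dk<\infty.\tag{2}$$

**Step 2: The density.** Since $H$ is compact, $\widehat G$ acts properly on $\mathcal X$. By (F3) there is a smooth equivariant map $\tau:\mathcal X\to\mathcal M$. It identifies $\mathcal X$ with the bundle $\widehat G\times_{\widehat N}Y$, where $Y=\tau^{-1}(o)$. Choose a smooth positive $\widehat N$-invariant probability measure $\sigma$ on $Y$. Then $\lambda=\int k_\sharp\sigma\,dk$ is a smooth positive $\widehat G$-invariant measure on $\mathcal X$.

Define
$$\ell(x,m)=f(k^{-1}m),\qquad\text{where }\tau(x)=k\cdot o .$$
This does not depend on the choice of $k$. It is smooth and satisfies $\ell(kx,km)=\ell(x,m)$. Also $\int e^{-\ell(x,o)}\,d\lambda(x)=Z$. Hence $\nu=Z^{-1}e^{-\ell(\cdot,o)}$ is an $H$-invariant probability density with respect to $\lambda$, and
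$$\nu_m(x)=Z^{-1}e^{-\ell(x,m)} .$$

For every $x$, the function $\ell(x,\cdot)$ is a translate of $f$. It is coercive, and its Hessian is at least $|\cdot|^2$. Thus $\nu$ is $G$-log-concave and part 4 holds. Parts 1 and 2 follow from Proposition 6.1.

**Step 3: Multimodal targets.** Put $w_x(gN)=w(g^{-1}x)$. Then
$$\mathrm{KL}(q_0\|\tilde p_m)=\mathrm{KL}(q_0\|\nu_m)+\mathbf E_{x\sim q_0}\,w_x(m).$$
The Hessian of $w_x$ at $o$ vanishes for $x\notin E$, and has norm at most some $\beta>0$ for $x\in E$. By invariance, the Hessian of the last term at $gN$ has norm at most $\beta q_0(gE)$.

Along a geodesic, the first term has distributional second derivative at least $|\gamma'|^2$. With $\delta=1/(2\beta)$, the sum is therefore strictly convex. It is also $C^1$, coercive and $H$-invariant. The proof of Proposition 6.1(2) now applies with $\tilde p$ in place of $\nu$. ∎

**Remark (Scope of the reverse guarantee).** In part 3, the target can have any smooth, positive, $H$-invariant shape on any prescribed compact set. Diffuse bases exist whenever $G$ is noncompact. Indeed, by properness one can choose $n$ compactly supported $H$-invariant bumps, one after another, so that no translate of $E$ meets two of them. Their average has $q_0(gE)\le1/n$.

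Berthet et al. assume that the base has stabilizer $N$. This holds automatically here, because the stabilizer is compact and contains $N$.

### 6.3 Explicit bases for algebraic groups

Theorem 6.2 does not quantify the tails of $\nu$, and it omits scale transformations that fix a point. For algebraic groups we can address both issues.

Let $\mathfrak u$ be a nilpotent Lie algebra of step $s$ with an inner product. The Baker–Campbell–Hausdorff product $*$ turns it into a group $U$. Let $\mathfrak u=\mathfrak u^1\supset\mathfrak u^2\supset\cdots$ be the lower central series. The *layer* $\mathfrak u_j$ is the orthogonal complement of $\mathfrak u^{j+1}$ in $\mathfrak u^j$, and $x_j$ denotes the component of $x$ in it. Let $W$ be a further Euclidean space.

**Definition 6.3 (Triangular model).** Let $L\subset\operatorname{Aut}(\mathfrak u)\times\mathrm{GL}(W)$ be a real algebraic group closed under transposition. The group $G=U\rtimes L$ acts on $\mathcal X=\mathfrak u\times W$ by
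$$(v,l)\cdot(x,y)=(v*lx,\ ly).$$
The symmetry group $H$ is any compact group of orthogonal elements of $\operatorname{Aut}(\mathfrak u)\times\mathrm{GL}(W)$ that normalizes $L$ and contains all orthogonal elements of $L$.

Both $L$ and $H$ preserve the layers, and $N$ is the orthogonal subgroup of $L$. Every real algebraic group occurs as such a $G$. This follows from two theorems of Mostow (1955, 1956): an algebraic group is the semidirect product of its unipotent radical and a reductive subgroup, and a reductive group is closed under transposition for a suitable inner product.

**Theorem 6.4 (Nested potentials).** *In a triangular model, define*
$$\psi_0=2,\qquad \psi_j(x)=\psi_{j-1}(x)^{\kappa}+\sqrt{1+|x_j|^2}\quad(1\le j\le s).$$
*For every sufficiently large integer $\kappa$, depending only on $\mathfrak u$ and its inner product, the density*
$$\nu(x,y)\propto\exp\big(-\psi_s(x)-\tfrac12|y|^2\big)$$
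*is $G$-log-concave. Every density with finite entropy and a finite moment of a certain fixed order is admissible. Both conclusions of Proposition 6.1 hold.*

The same potentials control the tails in Theorem 6.2.

**Proposition 6.5 (Polynomial growth for proper actions).** *If $\widehat G$ is a real algebraic matrix group, the function $f$ in (2) can be chosen so that*
$$f(k\cdot o)\le C\big(\|k\|+\|k^{-1}\|\big)^r$$
*for some $C$ and $r$. A density is then admissible if it has finite entropy relative to $\lambda$ and $\|k\|+\|k^{-1}\|$ has a finite $r$-th moment, where $\tau(x)=k\cdot o$.*

Both results are proved in Appendix B.

### 6.4 Sharpness of the hypotheses

Some form of log-concavity is necessary for a base to work against all targets.

**Proposition 6.6 (Necessity of convexity).** *Let $\nu$ be a smooth positive base with stabilizer $N$. Suppose that for every smooth compactly supported target, all stationary points of $\mathcal F$ are local minimizers. Then for each $u\in\mathfrak g$ there is $w\in\mathfrak g$ such that*
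$$\frac{d^2}{dt^2}\Big|_{t=0}\log\nu_{\exp(tu+t^2w/2)}(x)\le0\qquad\text{for all }x .$$

*Proof.* Let $\mathfrak m$ be a complement of $\mathfrak n$ in $\mathfrak g$. Let $\xi_x\in\mathfrak m^*$ be the differential at $e$ of $g\mapsto-\log\nu_g(x)$, and let $r_x$ be its second derivative along $\exp(tu)$ at $t=0$.

As the target $p$ varies, the points $\mathbf E_p(\xi_x,r_x)$ form a convex set. By hypothesis this set misses $\{0\}\times(-\infty,0)$. Separate the two sets and let $p$ concentrate at a point. We obtain $(w,\beta)\ne0$, with $w\in\mathfrak m$ and $\beta\ge0$, such that
$$\xi_x(w)+\beta r_x\ge0\qquad\text{for all }x.$$

If $\beta=0$, equivariance shows that $\nu_{\exp(tw)}(x)$ is nonincreasing in $t$ for every $x$. These densities all integrate to one, so they coincide. Then $w\in\mathfrak n$, a contradiction. Hence $\beta>0$, and $w/\beta$ has the required property. ∎

An invariant connection is a choice of such accelerations that is quadratic in the velocity. Our last result shows that properness cannot simply be dropped from Theorem 6.2. Recall that an algebraic group is *reductive* if its unipotent radical is trivial.

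**Theorem 6.7 (Linear actions).** *Let $G$ be a real algebraic matrix group. If $G$ is reductive, every faithful algebraic linear action has a Gaussian base for which $\mathcal F$ has a single stationary distribution, for every admissible target.*

*If $G$ is not reductive, it has a faithful volume-preserving algebraic linear action with the following two properties.*

1. *For every continuous positive base tending to zero at infinity, some smooth compactly supported target gives $\mathcal F$ two distinct locally minimizing distributions.*
2. *For every base with finite entropy and finite second moments, some Gaussian target gives $\mathcal L$ two distinct locally minimizing distributions.*

The reductive half is classical, and is the case $\mathfrak u=0$ of Theorem 6.4. The other half is proved in Appendix C. For $G=\mathbb R$ and $H=\mathbb Z/2\mathbb Z$, the targets constructed there are $H$-invariant and the bias subspace is zero, yet $g^*$ is not a global minimizer.

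## 7 Discussion and future directions

**The question of Berthet et al.** For proper actions, the global theory of log-concave location families extends to $G/N$ exactly when $N$ is maximal compact. The extension cannot in general use an invariant Riemannian metric, but it can always use an invariant affine connection. The first-order bias subspace also acquires a global meaning: the entire error of the optimum is a transport in $G_0^H$.

**The conjecture of Margossian and Saul.** Under the same hypotheses, a single base recovers the conjugated symmetry group of every admissible symmetric target. The choice of base and divergence is part of this conclusion. We make no such claim for an arbitrary pair of base and target.

**Tails.** For non-algebraic groups we have not bounded the growth of the potential, so admissibility there is a qualitative light-tail condition. For algebraic groups, we have not optimized the order of the required moment. It would be useful to know which groups admit a $G$-log-concave density with bounded score, as the logistic density is for translations.

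**Further extensions.** Proposition 6.1(1) carries over to Rényi divergences of order $\alpha>1$ for bounded, compactly supported targets. The integral $\int p^\alpha\nu_m^{1-\alpha}$ is strictly convex along geodesics, and the divergence dominates $\mathcal F$.

Two questions remain open. One is to classify the individual non-proper actions that admit a $G$-log-concave density. The other concerns non-maximal $N$, where extra stationary points are unavoidable: when can a base at least exclude spurious local minima?

## Appendix A. Coercivity of the objectives

**Lemma A.1.** *Proper actions separate densities. So does the action of $U\rtimes L$ in Definition 6.3, for any closed subgroup $L\subset\operatorname{Aut}(\mathfrak u)\times\mathrm{GL}(W)$ that preserves the layers. In particular, so do closed linear groups.*

*Proof.* We have $\int\min(a,b)\ge\frac12e^{-\mathrm{KL}(a\|b)}$ (Tsybakov, 2009, Lemma 2.6). It is therefore enough to show that the overlap $\int\min(a,g_\sharp b)$ tends to zero. By approximation in $L^1$, which is uniform in $g$, we may take $a$ and $b$ bounded with compact support. For a proper action, the supports of $a$ and $g_\sharp b$ are eventually disjoint.

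In the second case, treat $W$ as an extra layer. Let both supports lie in a product $B$ of balls, one in each layer. For $g=(v,l)$, layer $j$ of $gx$ equals $lx_j$ plus a function of $g$ and the earlier layers. Fubini's theorem gives
$$\operatorname{vol}(B\cap gB)\le C\prod_i\min(1,\sigma_i),$$
where the $\sigma_i$ are the singular values of $l$. The Jacobian of $g$ is $\prod_i\sigma_i$, so the overlap is at most
$$C'\min\Big\{\prod_i\min(1,\sigma_i),\ \prod_i\min(1,\sigma_i^{-1})\Big\}.$$
This tends to zero as $l$ leaves compact sets, uniformly in $v$. If $l$ stays in a compact set and $v\to\infty$, then $B\cap gB$ is eventually empty. ∎

## Appendix B. Proofs of Theorem 6.4 and Proposition 6.5

### B.1 Proof of Theorem 6.4

**Step 1: The connection.** We have $\mathcal M=U\times L/N$. By the polar decomposition, $L/N$ is a totally geodesic submanifold of the space of positive-definite matrices. Its geodesics are $le^{tS}N$, with $S$ a symmetric element of $\operatorname{Lie}(L)$.

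To a tangent vector at $(v,lN)$ attach
$$\eta=(ll^\top)^{-1}(v^{-1}v')\in\mathfrak u,$$
where $v^{-1}v'$ is the left-trivialized velocity. An element of $\widehat G$ with linear part $l_0$ multiplies $\eta$ by the constant matrix $l_0^{-\top}$. As in Step 1 of Lemma 5.1, there is an invariant torsion-free connection whose geodesics are the curves that project to geodesics of $L/N$ and have constant $\eta$.

The geodesics from $o$ are thus $\gamma(t)=(v(t),e^{tS}N)$, with $v^{-1}v'=e^{2tS}c$ for some $c\in\mathfrak u$. Layer $j$ of $v(t)$ is $\int_0^te^{2rS}c_j\,dr$ plus a function of $t$, $S$ and $c_1,\dots,c_{j-1}$. The matrix $\int_0^1e^{2rS}dr$ is invertible. So an endpoint determines $S,c_1,c_2,\dots$ in turn, and the connection is Hadamard.

**Step 2: Motion of a standardized point.** By invariance it suffices to compute second derivatives at $t=0$ along these geodesics. Let
$$R(x)c=\frac d{dr}\Big|_{r=0}(rc)*x .$$
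Then $R(x)$ is a polynomial in $\operatorname{ad}_x$ with constant term $I$. For an automorphism $l$ we have $lR(x)c=R(lx)\,lc$. Differentiating along $e^{tS}$ gives
$$SR(x)c=dR_x(Sx)\,c+R(x)Sc.\tag{3}$$

The standardized point $x(t)=e^{-tS}(v(t)^{-1}*x)$ satisfies $x'=-Sx-R(x)e^{tS}c$. Differentiating again and using (3), we obtain at $t=0$
$$x'=-Sx-R(x)c,\qquad x''=S^2x+dR_x\big(2Sx+R(x)c\big)\,c.\tag{4}$$

Put
$$Q_0=0,\qquad Q_j=\sum_{i\le j}\big(|Sx_i|^2+|c_i|^2\big).$$
Layer $j$ of an iterated bracket depends only on the layers below $j$ of its arguments. So (4) yields an integer $\kappa_0$, depending only on $\mathfrak u$ and its inner product, such that
$$|x_j'+Sx_j+c_j|^2\le B_jQ_{j-1},\qquad |x_j''-S^2x_j|\le B_jQ_{j-1},\tag{5}$$
where $B_j=\max\big(2,\ |x_1|+\dots+|x_{j-1}|\big)^{\kappa_0}$. For every $\kappa\ge1$ we have $B_j\le\psi_{j-1}^{\kappa_0}$.

**Step 3: One layer.** Since $S$ is symmetric, (1) and the second bound in (5) give
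$$\langle x_j\rangle''\ \ge\ \frac{|x_j'|^2+|Sx_j|^2}{\langle x_j\rangle^3}-B_jQ_{j-1}.$$
The first bound in (5) gives
$$Q_j-Q_{j-1}\le4\big(|x_j'|^2+|Sx_j|^2+B_jQ_{j-1}\big).$$
Combining the two,
$$\langle x_j\rangle''\ \ge\ \frac{Q_j-Q_{j-1}}{4\langle x_j\rangle^3}-2\psi_{j-1}^{\kappa_0}Q_{j-1}.\tag{6}$$

**Step 4: Induction over the layers.** Take $\kappa\ge\max(12,\kappa_0+4)$. We claim that
$$\psi_j''\ \ge\ \frac{Q_j}{4\psi_j^3}.\tag{7}$$
This is trivial for $j=0$. If it holds for $j-1$, then
$$(\psi_{j-1}^\kappa)''\ \ge\ \tfrac\kappa4\,\psi_{j-1}^{\kappa-4}Q_{j-1}\ \ge\ 3\psi_{j-1}^{\kappa_0}Q_{j-1}.$$
Adding (6) and using $1\le\langle x_j\rangle\le\psi_j$ proves (7).

**Step 5: Conclusion.** The density $\nu$ is well defined because $\psi_s(x)\ge|x|$. It is $H$-invariant because $H$ preserves $|y|$ and each $|x_j|$. Along $\gamma$,
$$-\log\nu_{\gamma(t)}(x,y)=\psi_s(x(t))+\tfrac12|e^{-tS}y|^2+t\operatorname{tr}S+\text{const}.$$
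The second derivative at zero is at least $Q_s/(4\psi_s^3)+2|Sy|^2$. Unless $(S,c)=0$, this is positive for almost all $(x,y)$. By invariance the same holds at every time. Fubini's theorem then gives strict convexity for almost all $(x,y)$, so $\nu$ is $G$-log-concave.

Finally, $\psi_s$ has polynomial growth and $G$ acts by polynomial maps of bounded degree. This proves the admissibility claim. Lemma A.1 allows us to apply Proposition 6.1. ∎

### B.2 Proof of Proposition 6.5

Write $\widehat G=U\rtimes L$ as in Definition 6.3. By (F1), we may arrange that $\widehat N$ is the orthogonal subgroup of $L$.

On $U$, take the canonical torsion-free connection, whose geodesics are $(tc)*v$. It is Hadamard, and it is invariant under translations and automorphisms. Its product with the Levi-Civita connection of $L/\widehat N$ is an invariant Hadamard connection on $\mathcal M$. Using Frobenius norms, put
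$$f_0(v,l\widehat N)=\psi_s(v)+\|l\|^2+\|l^{-1}\|^2 .$$

Consider the geodesic $((tc)*v,\ le^{tS}\widehat N)$ at $t=0$. Inequality (7), in the case without a linear part, gives $\psi_s''\ge|c|^2/(4\psi_s^3)$. Also $(\|le^{tS}\|^2)''=4\|lS\|^2\ge4\|S\|^2/f_0$, and the third term is convex.

The expression $|l^{-1}\operatorname{Ad}_{v^{-1}}c|^2+\|S\|^2$ defines an invariant metric. It is at most a power of $f_0$ times $|c|^2+\|S\|^2$. Hence a sufficiently high power $f$ of $f_0$ satisfies the Hessian bound in (2).

The functions $f(k\cdot o)$ and $\|k\|+\|k^{-1}\|$ are each bounded by a polynomial in the other. The Haar measure of $\{\|k\|+\|k^{-1}\|\le t\}$ grows at most polynomially in $t$. So the integral in (2) is finite. The bound on $f$ dominates $\ell(x,m)$ uniformly for $m$ in a compact set, which gives the admissibility claim. ∎

## Appendix C. Proof of Theorem 6.7

Suppose the unipotent radical $U$ of $G=U\rtimes L$ is nontrivial. Then $G$ acts affinely on the nonzero vector space $A=U/[U,U]$, and $U$ acts by all translations. Let $\mathcal P$ be the space of polynomials of degree at most two on $A$, with $(ga)(t)=a(g^{-1}t)$. Take
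$$\mathcal X=\mathcal P\oplus\mathcal P^*\oplus V\oplus V^*,$$
where $V$ is a faithful algebraic representation. The image of $G$ is closed and has determinant one. By Lemma A.1, both objectives are coercive.

**Step 1: A barrier.** The stabilizer of the base is compact, so it fixes some $t_0\in A$. Choose a nonconstant affine function $\xi$ with $\xi(t_0)=0$. Then $\zeta(g)=\xi(gt_0)$ depends only on the distribution $q_g$. For $T\ge1$, put
$$a_T=\xi^2/T-T\in\mathcal P .$$

If $\zeta(g)=0$, then $(g^{-1}a_T)(t_0)=-T$. So $|g^{-1}a_T|\ge cT$ for a constant $c>0$. On the other hand, choose $u_\pm\in U$ with $\zeta(u_\pm)=\pm T$. Then
$$u_\pm^{-1}a_T=\xi^2/T\pm2\xi,$$
which is bounded uniformly in $T$.

We will choose the target so that the objective is larger everywhere on $\{\zeta=0\}$ than at $u_+$ and $u_-$. Its minima over $\{\zeta\ge0\}$ and $\{\zeta\le0\}$ are then attained where $\zeta\ne0$. They are local minimizers with different distributions.

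**Step 2: The forward objective.** The function $\psi=-\log q_0$ is continuous, bounded below and coercive. Let $p$ be a smooth radial bump centered at $a_T$, so narrow that $|u_\pm^{-1}(x-a_T)|\le1$ on its support. Up to a constant,
$$\mathcal F(g)=\mathbf E_p\,\psi(g^{-1}X).$$
At $u_\pm$ this expectation is bounded uniformly in $T$. If $\zeta(g)=0$, central symmetry of the bump gives $|g^{-1}X|\ge cT$ with probability at least $1/2$. So the expectation tends to infinity with $T$, uniformly on $\{\zeta=0\}$.

**Step 3: The reverse objective.** Regard $a_T$ as a linear form on $\mathcal X$ through the summand $\mathcal P^*$. Take the Gaussian target
$$p(x)\propto\exp\big(-a_T(x)^2-\varepsilon|x|^2\big).$$
Up to a constant, with $X\sim q_0$,
$$\mathcal L(g)=\mathbf E\big[(g^{-1}a_T)(X)^2\big]+\varepsilon\,\mathbf E|gX|^2 .$$
The second-moment matrix of $q_0$ is positive definite. So the first term lies between two fixed positive multiples of $|g^{-1}a_T|^2$. Taking $T$ large and then $\varepsilon$ small gives the required inequality. ∎

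**The symmetric example.** For $G=\mathbb R$, omit $V\oplus V^*$, take $t_0=0$ and $\xi(t)=t$, and let $H=\mathbb Z/2\mathbb Z$ act through $t\mapsto-t$. With an $H$-invariant norm, both targets above are $H$-invariant. Here $\mathfrak g^H=\{0\}$, and $g^*=e$ lies in $\{\zeta=0\}$. For an $H$-invariant base, $g^*$ is therefore a stationary point of $\mathcal L$ but not a global minimizer.
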